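\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,palatino,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\setlist[enumerate,1]{label={\bfseries\itshape(\arabic*)}}

\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\B}{\operatorname{B}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\MC}{\mathit{MC}}
\newcommand{\KG}{\mathit{KG}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\dd}{\operatorname{dd}}
\newcommand{\set}[1]{\{#1\}}
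\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\upset}[1]{{\uparrow}#1}
\renewcommand{\emptyset}{\varnothing}

\title{Cautious distributed belief by committee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard distributed belief can be pooled two sources at a time. The operation behind \emph{cautious} distributed belief, in contrast, is not associative. This paper asks what $n$ individually consistent agents can achieve through a fixed hierarchy of committees, each of which forms the cautious distributed belief of at most $k\geqslant 2$ agents or lower committees, when inputs may be reused. For rules that select among the maximally consistent subgroups, it gives a complete answer: a rule can be implemented if and only if it is monotone and an associated graph is $k$-colourable. Cautious distributed belief itself needs $k=n$. Protecting all minorities of size $r\leqslant n/2$ needs exactly $k=n-2r+2$. Following the largest consistent subgroups needs only $k=2$, although for fixed $k$ it takes exponentially many committees. Keeping also the maximally consistent subgroups that are one agent short of the largest needs $k=(1+o(1))\log_2\log_2 n$.
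\end{abstract}

\section{Introduction}

In epistemic logic, the distributed knowledge of a group is usually explained as the information its members would have if they put together what they know \citep{Fagin1995}. The explanation does not say who has to talk to whom, and it does not need to. Pooling is intersection, and intersection is associative, commutative and idempotent. A large group can therefore leave the work to small committees, and the result is the same however these are arranged, provided everybody is heard. Logics of information sharing rely on this operation \citep{AgotnesWang2017,BaltagSmets2020,Balbiani2026}.

Beliefs may conflict, and then their intersection is empty. To deal with this, \citet{Lindqvist2024} study two notions based on the maximally consistent subgroups of a group. A formula is a \emph{cautious} distributed belief when all of these subgroups believe it distributively, and a \emph{bold} one when at least one of them does. The cautious notion has an accessibility relation. A cautious group is thus the same kind of object as an agent, and it can take a seat in another cautious group. But now the arrangement matters, because merging by maximal consistent subsets, which goes back to \citet{RescherManor1970}, is not associative (see \citealp{Dubois2016}).

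This leads to the question of this paper. \emph{If no committee may have more than $k$ seats, which forms of group belief can be reached by committees of committees?} Failure of associativity does not settle the matter, since an agent may report to many committees and the hierarchy may be arbitrarily deep. The hierarchy is fixed in advance. This is the natural requirement in a Kripke model, where the same procedure has to work at worlds with different conflicts.

The targets considered here are the rules that select some of the maximally consistent subgroups and believe what all the selected ones believe. They lie between cautious and bold distributed belief, and they account for every hierarchy that retains the group's cautious beliefs. For individually consistent agents, the main result (Proposition~\ref{pro:main}) says that a rule can be implemented exactly when it satisfies a monotonicity condition. The least number of seats is then the chromatic number of a graph attached to the rule, or two if that number is smaller. In particular, among $n$ agents:
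\begin{itemize}
  \item cautious distributed belief needs a committee with $n$ seats;
  \item protecting every minority of size $r\leqslant n/2$ needs exactly $n-2r+2$ seats;
  \item selecting the consistent subgroups of \emph{maximum cardinality}, a familiar alternative in belief merging \citep{Konieczny2000}, needs only two seats;
  \item selecting the maximally consistent subgroups within one of the maximum cardinality needs $(1+o(1))\log_2\log_2 n$ seats.
\end{itemize}
So cautious meetings of two can find the largest consistent subgroups, and yet they cannot produce cautious distributed belief. The second and fourth items use the known chromatic numbers of Kneser graphs \citep{Lovasz1978} and double shift graphs \citep{ErdosHajnal1968,Furedi1992}.

The closest earlier result known to us concerns Boolean functions. \citet{Bioch1999} show that the least number of monotone self-dual functions whose conjunction is a given monotone dual-minor function is a chromatic number. Together with the fact that ternary majority generates the monotone self-dual functions \citep{Post1941}, this corresponds, in the present setting, to two opposed camps, no undecided agents, and a single top committee whose inputs never tie. Here there may be any number of overlapping camps, and ties may be created and passed on at every level. Another relative is the theorem of \citet{Andreka2002} that finitary priority operators on preference relations are generated by two binary ones; in the present setting no fixed arity suffices. The constructions below use two ideas from universal algebra: interpolation by a majority operation \citep{BakerPixley1975}, and the analysis of binary relations preserved by the dual discriminator \citep{FriedPixley1979}. The instances needed are proved in full.

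\medskip\noindent\textbf{Outline}\, Section~\ref{sec:basic} fixes notation. Section~\ref{sec:hier} introduces hierarchies and rules, and proves the characterisation. Section~\ref{sec:rules} applies it to particular rules. Section~\ref{sec:end} collects the results and lists open questions. Two combinatorial arguments are in the appendix.

\section{Basic definitions}\label{sec:basic}

Let $A=\set{1,\dots,n}$ be the set of agents, with $n\geqslant 2$. A \emph{group} is a non-empty subset of $A$. The first definition follows \citet{Lindqvist2024}, with one restriction: \emph{all models in this paper are serial}, so each agent is individually consistent.

\begin{defi}[Models and distributed belief]
A \emph{model} $\M=\langle W,R,V\rangle$ consists of a non-empty set $W$ of worlds, a serial relation $R_a$ on $W$ for each $a\in A$, and a valuation $V$. The \emph{conjecture sets} of an agent $a$ and a group $G$ at $w$ are $C_a(w):=\set{u\mid wR_au}$ and $C_G(w):=\bigcap_{a\in G}C_a(w)$. The group is \emph{consistent} at $w$ when $C_G(w)\neq\emptyset$. Write $\MC(w)$ for the set of inclusion-maximal consistent groups at $w$, and $C^\forall_A(w):=\bigcup_{H\in\MC(w)}C_H(w)$. Standard, cautious and bold distributed belief are given by
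\begin{center}
\begin{tabular}{l@{\qquad iff\qquad}l}
$\M,w\vDash\D_G\varphi$ & $\M,u\vDash\varphi$ for all $u\in C_G(w)$,\\
$\M,w\vDash\D^\forall_A\varphi$ & $\M,w\vDash\D_H\varphi$ for all $H\in\MC(w)$,\\
$\M,w\vDash\D^\exists_A\varphi$ & $\M,w\vDash\D_H\varphi$ for some $H\in\MC(w)$.
\end{tabular}
\end{center}
\end{defi}

A model is \emph{constant} when its conjecture sets do not depend on the world. Constant models are transitive and Euclidean. All impossibility results below use only constant models, so they remain true for KD45 agents.

It is convenient to have the cautious operation available for arbitrary sets.

\begin{defi}[Cautious merge]
Let $Y_1,\dots,Y_m$ be non-empty sets. The \emph{support} of $u\in\bigcup_jY_j$ is $\set{j\mid u\in Y_j}$. The \emph{merge} $\mu(Y_1,\dots,Y_m)$ consists of the elements whose support is inclusion-maximal among all supports. Equivalently, it is the union of the sets $\bigcap_{j\in I}Y_j$, where $I$ ranges over the maximal index sets for which this intersection is non-empty.
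\end{defi}

Thus $C^\forall_A(w)=\mu(C_1(w),\dots,C_n(w))$. The following properties will often be used without reference.

\begin{fact}\label{fct:merge}
Let $Y=\mu(Y_1,\dots,Y_m)$.
\begin{enumerate}
  \item $\emptyset\neq Y\subseteq\bigcup_jY_j$.
  \item If $\bigcap_jY_j\neq\emptyset$, then $Y=\bigcap_jY_j$.
  \item If any two of the $Y_j$ are equal or disjoint, then $Y=\bigcup_jY_j$.
  \item If some $Y_j$ is $\set{u}$, then $u\in Y$.
\end{enumerate}
\end{fact}
\begin{proof}
For (1), there are finitely many supports. In (2), the full index set is a support. In (3), any two supports are equal or disjoint. In (4), only $u$ has $j$ in its support.
\end{proof}

\section{Hierarchies of committees}\label{sec:hier}

\subsection{Semantic interpretation}

\begin{defi}[Hierarchy]
\emph{Hierarchies} are the terms $t::=a\mid[t_1,\dots,t_m]$, with $a\in A$ and $m\geqslant2$. A subterm $[t_1,\dots,t_m]$ is a \emph{committee} with $m$ \emph{seats}. The \emph{width} of $t$ is the largest number of seats of a committee in it ($1$ if there is none), and its \emph{size} is the number of distinct committees in it. The agents occurring in $t$ form the group $A_t$. Conjecture sets are extended by
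\[
C_{[t_1,\dots,t_m]}(w):=\mu(C_{t_1}(w),\dots,C_{t_m}(w)),
\]
and $\M,w\vDash\B_t\varphi$ if and only if $\varphi$ holds throughout $C_t(w)$.
\end{defi}

In the absence of conflict the arrangement is irrelevant. By induction and Fact~\ref{fct:merge}(2),
\begin{equation}\label{eq:flat}
C_t(w)=C_{A_t}(w)\quad\text{whenever $A_t$ is consistent at $w$.}
\end{equation}

\begin{exam}
Take $n=3$, with $C_1(w)=C_2(w)=\set{u}$ and $C_3(w)=\set{v}$, and let $p$ hold at $u$ but not at $v$. The hierarchy $[[1,2],3]$ has conjecture set $\set{u,v}$, which is $C^\forall_A(w)$. In $[[1,3],2]$, the first committee reports $\set{u,v}$, and the second sees no conflict between this report and agent $2$. Hence $\B_{[[1,3],2]}p$ holds at $w$ while $\D^\forall_Ap$ fails. The dissent of agent $3$ has been mistaken for ignorance.
\end{exam}

\subsection{Relationship between hierarchies and selection rules}

Between trusting every maximally consistent subgroup and trusting just one, a group can use a selection function, as in partial meet contraction \citep{AGM1985}.

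\begin{defi}[Pattern, rule, implementation]
A \emph{pattern} is a family $\K$ of groups that covers $A$ and in which no member is included in another. A \emph{rule} $\gamma$ assigns to every pattern $\K$ a non-empty set $\gamma(\K)\subseteq\K$. It is \emph{resolute} when all its values are singletons. A hierarchy $t$ \emph{implements} $\gamma$ when, at every world $w$ of every model,
\[
C_t(w)=\bigcup_{H\in\gamma(\MC(w))}C_H(w).
\]
The least width of such a hierarchy, if there is one, is denoted by $\wid(\gamma)$.
\end{defi}

By seriality, $\MC(w)$ is a pattern. Let $\D^\gamma\varphi$ hold at $w$ when $\D_H\varphi$ holds there for all $H\in\gamma(\MC(w))$. Then $\D^\forall_A\varphi\to\D^\gamma\varphi$ and $\D^\gamma\varphi\to\D^\exists_A\varphi$ are valid, and $t$ implements $\gamma$ exactly when $\B_tp\leftrightarrow\D^\gamma p$ is valid. Cautious distributed belief corresponds to the rule $\gamma^\forall(\K):=\K$.

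Every pattern $\K$ occurs in a constant model: take the members of $\K$ as worlds, and give agent $a$ the conjecture set $\set{H\in\K\mid a\in H}$. The conjecture set of $H\in\K$ is then $\set{H}$. Write $t(\K)\subseteq\K$ for the conjecture set of $t$ in this model. If $t$ implements $\gamma$, then $t(\K)=\gamma(\K)$.

The next proposition shows that rules account for every hierarchy that loses no cautious belief.

\begin{prop}\label{pro:rules}
A hierarchy $t$ implements some rule if and only if $\D^\forall_Ap\to\B_tp$ is valid.
\end{prop}
\begin{proof}
The validity says that $C_t(w)\subseteq C^\forall_A(w)$ always holds, so it is necessary. For the converse, fix $w$ and put $\K=\MC(w)$. For each $u\in\bigcup_aC_a(w)$ choose $h(u)\in\K$ including $\set{a\mid u\in C_a(w)}$. Note that $h(u)=H$ when $u\in C_H(w)$ and $H\in\K$. We claim that, for every hierarchy $s$,
\[
u\in C_s(w)\;\Rightarrow\;h(u)\in s(\K),
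\qquad
H\in s(\K)\;\Rightarrow\;C_H(w)\subseteq C_s(w).
\]
This is clear for agents. For a committee, compare supports in the merges defining $C_s(w)$ and $s(\K)$. By the induction hypothesis, the support of $u$ is included in that of $h(u)$, and the support of $H$ equals that of each world in the non-empty set $C_H(w)$. So both merges have the same maximal supports, and both implications follow. If now $C_t(w)\subseteq C^\forall_A(w)$, the claim gives $C_t(w)=\bigcup_{H\in t(\K)}C_H(w)$.
\end{proof}

\begin{coro}\label{cor:compose}
If $t_j$ implements $\gamma_j$ for $1\leqslant j\leqslant m$, then $[t_1,\dots,t_m]$ implements the rule $\K\mapsto\mu(\gamma_1(\K),\dots,\gamma_m(\K))$.
\end{coro}

To say which rules can be implemented, one has to compare different patterns.

\begin{defi}[Complementary positions, monotonicity]
A \emph{position} is a pair $(\K,H)$ with $\K$ a pattern and $H\in\K$. Its \emph{rivals} are the other members of $\K$. An agent is \emph{committed to $H$ in $\K$} when $H$ is the only member of $\K$ containing her, and she is \emph{committed in $\K$} when this holds for some $H$.

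Positions $(\K,J)$ and $(\K',J')$ are \emph{complementary} when every agent outside $J$ is committed to $J'$ in $\K'$, and every agent outside $J'$ is committed to $J$ in $\K$. A rule $\gamma$ is \emph{monotone} when, for all complementary $(\K,J)$ and $(\K',J')$,
\[
J\notin\gamma(\K)\quad\text{implies}\quad\gamma(\K')=\set{J'}.
\]
\end{defi}

The condition can be read as follows. Suppose $J$ has been defeated. The group $J'$ has the undivided backing of all who opposed $J$, and it is opposed only by agents who were committed to $J$. It is thus at least as well placed as whatever defeated $J$, and it should defeat all its rivals.

\begin{defi}[Clash graph]
Positions $(\K,H)$ and $(\K',H')$ \emph{clash} when they have rivals $J$ and $J'$, respectively, such that $(\K,J)$ and $(\K',J')$ are complementary. These rivals \emph{witness} the clash. The \emph{clash graph} $\Gamma(\gamma)$ has as vertices the positions $(\K,H)$ with $H\in\gamma(\K)$, two of them being adjacent when they clash.
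\end{defi}

No position $(\K,H)$ clashes with itself: for a rival $J$ there is an agent in $H\setminus J$, and she is not committed to any rival. So $\Gamma(\gamma)$ is a finite graph without loops. Write $\chi$ for chromatic number. Here is the main result.

\begin{prop}[Characterisation]\label{pro:main}
Let $k\geqslant2$. A rule $\gamma$ is implemented by a hierarchy of width at most $k$ if and only if $\gamma$ is monotone and $\Gamma(\gamma)$ is $k$-colourable. Hence exactly the monotone rules can be implemented, and for them
\[
\wid(\gamma)=\max\set{2,\chi(\Gamma(\gamma))}.
\]
\end{prop}

The next two subsections prepare the two directions, and Section~\ref{sub:proof} completes the proof.

\subsection{Properties preserved by committees}

First, monotonicity passes from the seats of a committee to the committee.

\begin{fact}\label{fct:mono}
Let $t$ be a hierarchy, and let $(\K,J)$ and $(\K',J')$ be complementary. If $J\notin t(\K)$, then $t(\K')=\set{J'}$.
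\end{fact}
\begin{proof}
Use induction on $t$, for all complementary pairs at once. For agents this is the definition. Let $t=[t_1,\dots,t_m]$ and $J\notin t(\K)$. By Fact~\ref{fct:merge}(4), no $t_j(\K)$ is $\set{J}$. So every $t_j(\K')$ contains $J'$, by the induction hypothesis with the positions exchanged. By Fact~\ref{fct:merge}(2), some $t_j(\K)$ omits $J$, and for this index $t_j(\K')=\set{J'}$. Thus $t(\K')=\bigcap_jt_j(\K')=\set{J'}$.
\end{proof}

Second, $k$-colourability passes through committees with at most $k$ seats. One might expect the number of colours to multiply with each level. It does not, because a committee whose seats disagree can discard all earlier colourings and use its own seats as colours.

\begin{prop}\label{pro:colour}
Let $t$ have width at most $k$. Let $V_t$ be the set of positions $(\K,H)$ such that $H\in t(\K)$ and some agent of $A_t$ is committed in $\K$. Then $V_t$ can be coloured with $1,\dots,k$ so that clashing positions get different colours.
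\end{prop}
\begin{proof}
Use induction on $t$. Throughout, $(\K,H)$ and $(\K',H')$ denote clashing members of $V_t$, with witnesses $J$ and $J'$.

If $t$ is an agent $a$, then $a$ is committed to $H$ in $\K$ and to $H'$ in $\K'$. The former gives $a\notin J$, so $a$ is committed to $J'\neq H'$, a contradiction. There are no clashes, and one colour suffices.

Let $t=[t_1,\dots,t_m]$, and write $Y_j=t_j(\K)$ and $Y'_j=t_j(\K')$. Call a position with pattern $\K$ \emph{agreed} if $\bigcap_jY_j\neq\emptyset$, and \emph{disputed} otherwise. If $(\K,H)$ is agreed, then $H$ lies in every $Y_j$. So no $Y_j$ is $\set{J}$, and Fact~\ref{fct:mono} puts $J'$ in every $Y'_j$. Hence $(\K',H')$ is agreed too. The two kinds can therefore be coloured independently.

\smallskip\noindent\emph{Agreed positions.} Let $l$ be the least index such that some agent of $A_{t_l}$ is committed in $\K$. Then $(\K,H)\in V_{t_l}$. Give it the colour it has there, using one fixed colouring for each $V_{t_j}$. It suffices to show that clashing positions use the same index. Suppose that, for some $j$, an agent of $A_{t_j}$ is committed in $\K$ but none is committed in $\K'$. By complementarity, $A_{t_j}\subseteq J$. The committed agent is then committed to $J$, so $Y_j=\set{J}$ by \eqref{eq:flat}. This contradicts $H\in Y_j$. By symmetry, $\K$ and $\K'$ yield the same $l$.

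\smallskip\noindent\emph{Disputed positions.} For a rival $L$ of $(\K,H)$, put
\[
p(L):=\card{\set{j\mid Y_j=\set{L}}},\qquad q(L):=\card{\set{j\mid L\notin Y_j}},
\]
and call $L$ \emph{strong} if $p(L)\geqslant q(L)$. As the position is disputed, $q(L)\geqslant1$. So if $L$ is strong, some $Y_j$ contains $L$ and not $H$. Since $H$ has maximal support, there is then also an index $j$ with
\begin{equation}\label{eq:seat}
H\in Y_j\quad\text{and}\quad L\notin Y_j.
\end{equation}
For any other rival $N$, the number $q(L)$ counts this index as well as all the indices counted by $p(N)$, so $q(L)>p(N)$. If both $L$ and $N$ were strong, we would get $p(L)\geqslant q(L)>p(N)\geqslant q(N)>p(L)$. Thus there is at most one strong rival.

Colour $(\K,H)$ with an index $j$ satisfying \eqref{eq:seat} for the strong rival. If there is no strong rival, use any $j$ with $H\in Y_j$. In a clash, Fact~\ref{fct:mono} gives $q(J)\leqslant p(J')$ and $q(J')\leqslant p(J)$, where the numbers for $J'$ are computed from the $Y'_j$. So one of the witnesses is strong, say $J$. If $j$ is the colour of $(\K,H)$, then $J\notin Y_j$, and hence $Y'_j=\set{J'}$. Thus $H'\notin Y'_j$, and $j$ is not the colour of $(\K',H')$.
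\end{proof}

\subsection{Some basic results about committees of two}

Let $\Res$ be the set of resolute rules implemented by hierarchies of width two. For a resolute $f$, write $f(\K)=H$ instead of $f(\K)=\set{H}$. There are two basic constructions.

\medskip\noindent\textbf{Priority}\, Put $s*t:=[[s,t],s]$. Its conjecture set is $C_s(w)\cap C_t(w)$ if this is non-empty, and $C_s(w)$ otherwise. For an enumeration $a_1,\dots,a_n$ of $A$, the hierarchy $(\cdots(a_1*a_2)*\cdots)*a_n$ goes through the agents and admits each one who is consistent with those already admitted. The admitted group is maximally consistent and depends only on the pattern. This gives a \emph{priority rule} in $\Res$. Given $a\in H\in\K$, start the enumeration with $a$ and continue with the rest of $H$. This shows the following.
\begin{itemize}
  \item[(P)] For $a\in H\in\K$ there is $f\in\Res$ such that $f(\K)=H$ and $a\in f(\K')$ for every pattern $\K'$.
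\end{itemize}
In particular, $\D^\exists_A\varphi$ holds at a world exactly when some priority hierarchy believes $\varphi$ there.

\medskip\noindent\textbf{Dual discriminator}\, By Corollary~\ref{cor:compose}, brackets can be applied to rules, pattern by pattern. For $f,g,h\in\Res$, put $\dd(f,g,h):=[[f,g],[f,h]]*g$. Suppose $f,g,h$ select $X,Y,Z$. Then $[[f,g],[f,h]]$ selects $\set{X,Y}\cap\set{X,Z}$. Hence $\dd(f,g,h)$ selects $Y$ if $Y=Z$, and $X$ otherwise. So $\Res$ is closed under $\dd$, and $\dd$ follows the majority whenever two of its arguments agree.

\medskip

These constructions show that, for resolute rules, clashes are the only obstacle.

\begin{prop}\label{pro:extend}
Let $S$ be a set of positions with pairwise distinct patterns, no two of which clash. Then there is $f\in\Res$ with $f(\K)=H$ for all $(\K,H)\in S$.
\end{prop}
\begin{proof}
Use induction on $\card{S}$. For $\card{S}\leqslant1$, a priority rule will do. For $\card{S}\geqslant3$, pick three members of $S$, and take $f_1,f_2,f_3\in\Res$ such that $f_i$ is correct on $S$ without the $i$-th of them. At each position of $S$ at least two of the $f_i$ are correct, so $\dd(f_1,f_2,f_3)$ is as required.

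It remains to treat $S=\set{(\K,H),(\K',H')}$ with $\K\neq\K'$. Let
\[
\rho:=\set{(f(\K),f(\K'))\mid f\in\Res}\subseteq\K\times\K',
\]
and suppose $(H,H')\notin\rho$. View $\rho$ as a bipartite graph, and call adjacent elements \emph{partners}. By (P), every element on either side has a partner. Moreover:
\begin{itemize}
  \item[($\star$)] An element with two partners is a partner of everything on the other side.
\end{itemize}
Indeed, let $U\in\K$ have distinct partners $U'_1$ and $U'_2$. Take any $U'\in\K'$, with partner $X$. Applying $\dd$ to $(X,U')$, $(U,U'_1)$ and $(U,U'_2)$ gives $(U,U')$. The other side is symmetric.

Suppose first that every element has exactly one partner. For $(U,U')\in\rho$ and $a\in U$, (P) gives $a\in U'$. So $U\subseteq U'$, and symmetrically $U'\subseteq U$. Then $\K=\K'$, contrary to assumption.

So some element has two partners. By symmetry, say it is $J\in\K$. By ($\star$), $J$ is a partner of all of $\K'$; in particular $J\neq H$. Let $J'\neq H'$ be a partner of $H$. It has the two partners $H$ and $J$, so it is a partner of all of $\K$. Since $(H,H')\notin\rho$, the only partner of $H'$ is $J$. Thus no $L\neq J$ in $\K$ is a partner of $H'$, and by ($\star$) the only partner of such an $L$ is $J'$. We have shown that
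\[
f(\K)=J\quad\text{or}\quad f(\K')=J'\qquad\text{for every }f\in\Res.
\]
Take $a\notin J$ and any $L'\in\K'$ containing $a$. By (P), some $f\in\Res$ has $f(\K')=L'$ and $a\in f(\K)$. Then $f(\K)\neq J$, so $L'=J'$. Hence $a$ is committed to $J'$. Symmetrically, every agent outside $J'$ is committed to $J$. So $J$ and $J'$ witness a clash in $S$, a contradiction.
\end{proof}

\begin{coro}\label{cor:edgeless}
If $\Gamma(\gamma)$ has no edges, then $\gamma$ is implemented by a hierarchy of width two.
\end{coro}
\begin{proof}
Let $N$ be the largest value of $\card{\gamma(\K)}$. For each $\K$, list $\gamma(\K)$ as a sequence $g_1(\K),\dots,g_N(\K)$ that first repeats one element as often as necessary and then gives each of the others once. By Proposition~\ref{pro:extend}, each $g_i$ is in $\Res$. Consider $[\cdots[[g_1,g_2],g_3],\dots,g_N]$, with every bracket binary (just $g_1$ if $N=1$). On $\K$, the initial repetitions change nothing. Each later singleton is disjoint from the set built so far, and is added to it. The result is $\gamma(\K)$.
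\end{proof}

\subsection{Proof of the characterisation}\label{sub:proof}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
$(\Rightarrow)$ Let $t$ implement $\gamma$ and have width at most $k$. Fact~\ref{fct:mono} gives monotonicity.

Every agent $a$ occurs in $t$. Otherwise, take the constant model on $\set{u,v}$ in which $a$ has conjecture set $\set{u}$ and all others have $\set{u,v}$. There $\gamma$ requires $\set{u}$, while $t$ gives $\set{u,v}$. In particular, $t$ has width at least two.

Suppose a vertex $(\K,H)$ of $\Gamma(\gamma)$ is in a clash, with witnesses $J$ and $J'$. Since $J'$ is a rival, $J'\neq A$, and any agent outside $J'$ is committed in $\K$. So all non-isolated vertices belong to $V_t$, and Proposition~\ref{pro:colour} gives a $k$-colouring.

\smallskip
$(\Leftarrow)$ Let $\gamma$ be monotone. For a set $S$ of vertices of $\Gamma(\gamma)$, write $S(\K):=\set{H\mid(\K,H)\in S}$. We first show that, \emph{if $S$ is a maximal independent set, then each $S(\K)$ is either a singleton or all of $\gamma(\K)$.}

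Call $J\in\K$ \emph{forced} if $(\K,J)$ is complementary to some $(\K',J')$ with $J'$ a rival of a position $(\K',H')\in S$. A vertex $(\K,H)$ clashes with a member of $S$ exactly when some $J\neq H$ is forced. As $S$ is maximal independent, $S(\K)$ consists of those $H\in\gamma(\K)$ for which no $J\neq H$ is forced. If nothing is forced, $S(\K)=\gamma(\K)$.

Suppose distinct $J_1,J_2\in\K$ are forced, through $(\K'_1,J'_1)$ and $(\K'_2,J'_2)$. An agent outside $J'_1$ is committed to $J_1$, hence lies outside $J_2$, hence is committed to $J'_2$. The same holds with the indices exchanged. So $J'_1$ and $J'_2$ witness a clash within $S$, which is impossible. Finally, suppose exactly one $J$ is forced. Then $J\in\gamma(\K)$, since otherwise monotonicity would give $\gamma(\K')=\set{J'}$, contradicting $H'\in\gamma(\K')$. Thus $S(\K)=\set{J}$, and the claim is proved.

Now extend the classes of a $k$-colouring to maximal independent sets $S_1,\dots,S_k$. Given $\K$, let $F$ be the union of those $S_j(\K)$ that are singletons, and put
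\[
\gamma_j(\K):=
\begin{cases}
S_j(\K) & \text{if $S_j(\K)$ is a singleton,}\\
\gamma(\K)\setminus F & \text{if it is not, and $F\neq\gamma(\K)$,}\\
\text{any singleton subset of $\gamma(\K)$} & \text{otherwise.}
\end{cases}
\]
By the claim, $\emptyset\neq\gamma_j(\K)\subseteq S_j(\K)$. So each $\gamma_j$ is a rule whose clash graph has no edges, and by Corollary~\ref{cor:edgeless} some $t_j$ of width two implements it. The sets $\gamma_j(\K)$ are pairwise equal or disjoint, and their union is $\gamma(\K)$. By Fact~\ref{fct:merge}(3) and Corollary~\ref{cor:compose}, $[t_1,\dots,t_k]$ implements $\gamma$.
\end{proof}

The proof also yields a normal form.

\begin{coro}\label{cor:normal}
Every monotone rule $\gamma$ has $\wid(\gamma)\leqslant n$, and has an implementation of width $\wid(\gamma)$ in which all committees below the top one have two seats. Every monotone resolute rule has width two.
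\end{coro}
\begin{proof}
The hierarchy $[1,\dots,n]$ implements $\gamma^\forall$, so $\Gamma(\gamma^\forall)$ is $n$-colourable, and $\Gamma(\gamma)$ is a subgraph of it. The normal form is the hierarchy just constructed. For a resolute rule, the witnesses of a clash would violate monotonicity.
\end{proof}

\section{The width of particular rules}\label{sec:rules}

\subsection{Cautious distributed belief and the protection of minorities}

Cautious distributed belief never overrules a consistent faction. One can ask for this guarantee for certain factions only.

\begin{defi}[Blocking, protection]
A group $G\neq A$ \emph{blocks} a hierarchy $t$ when $G\in t(\set{G,A\setminus G})$. Let $\Bl$ be a non-empty family of groups other than $A$. A rule $\gamma$ \emph{protects} $\Bl$ when $H\in\gamma(\K)$ holds whenever all members of some $G\in\Bl$ are committed to $H$ in $\K$. The \emph{Kneser graph} $\KG(\Bl)$ has vertex set $\Bl$, with disjoint groups adjacent.
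\end{defi}

In other words, $G$ blocks $t$ if a world $u$ survives when the members of $G$ consider only $u$ possible and all other agents consider only one other world possible.

\begin{prop}\label{pro:kneser}
Let $\Bl$ be a non-empty family of groups other than $A$, and let $k\geqslant2$. The following are equivalent.
\begin{enumerate}
  \item Some hierarchy of width at most $k$ implements a rule that protects $\Bl$.
  \item Some hierarchy of width at most $k$ is blocked by every member of $\Bl$.
  \item $\KG(\Bl)$ is $k$-colourable.
\end{enumerate}
\end{prop}
\begin{proof}
That (1) implies (2) is immediate. Assume (2), with hierarchy $t$. The positions $(\set{G,A\setminus G},G)$ for $G\in\Bl$ belong to $V_t$. If $G$ and $G'$ are disjoint, their positions clash, with witnesses $A\setminus G$ and $A\setminus G'$. So Proposition~\ref{pro:colour} gives (3).

Assume (3). Let $S_j$ consist of the positions $(\K,H)$ such that all members of some group of colour $j$ are committed to $H$ in $\K$. Groups of the same colour intersect. So for any $(\K,H),(\K',H')\in S_j$, some agent is committed to both $H$ and $H'$ in the respective patterns. If $\K=\K'$, this gives $H=H'$. It also excludes a clash, as in the base case of Proposition~\ref{pro:colour}. By Proposition~\ref{pro:extend}, some $f_j\in\Res$ agrees with $S_j$. Then $[f_1,\dots,f_k]$ selects every $f_j(\K)$, and so protects $\Bl$.
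\end{proof}

\citet{Lovasz1978} proved that, for $1\leqslant r\leqslant n/2$, the Kneser graph of all $r$-element subsets of an $n$-element set has chromatic number $n-2r+2$. For singletons, the Kneser graph is complete. This gives the following.

\begin{coro}\label{cor:kneser}
~
\begin{enumerate}
  \item For $1\leqslant r\leqslant n/2$, the least width of a rule protecting all groups of size $r$ is $n-2r+2$.
  \item A hierarchy of width $k\geqslant2$ is blocked by at most $k$ individual agents.
  \item $\wid(\gamma^\forall)=n$.
\end{enumerate}
\end{coro}

There is a consequence for dynamics. \citet{Lindqvist2024} suggest looking for actions that resolve cautious distributed belief. The obvious candidate lets the members of a subgroup replace their relations with the subgroup's cautious relation. After a fixed sequence of such actions, each agent has the conjecture sets of some hierarchy. Hence no fixed sequence of meetings of proper subgroups, however long, gives even one agent the cautious relation of $A$ in all KD45 models.

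\subsection{Following the largest subgroups}

A different way to be less cautious is to disregard subgroups that are too small compared with the largest one.

\begin{defi}[Margin rules]
For an integer $d\geqslant0$, let
\[
\lambda_d(\K):=\set{H\in\K\mid \card{L}\leqslant\card{H}+d\text{ for all }L\in\K}.
\]
\end{defi}

Thus $\lambda_0$ keeps exactly the worlds that the greatest number of agents consider possible, and $\lambda_{n-2}=\gamma^\forall$. The \emph{double shift graph} $\Sh_n$ has as vertices the increasing triples from $A$, with $(a,b,c)$ adjacent to $(b,c,e)$ whenever $a<b<c<e$. It is known that $\chi(\Sh_n)=(1+o(1))\log_2\log_2n$ \citep{ErdosHajnal1968,Furedi1992}.

The proposition below makes three points. All margin rules can be implemented. With no margin, two seats suffice for any number of agents. With a margin of one, the number of seats is unbounded, and it is determined up to an additive constant.

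\begin{prop}\label{pro:margin}
~
\begin{enumerate}
  \item Every $\lambda_d$ is monotone.
  \item $\wid(\lambda_0)=2$.
  \item For $n\geqslant3$, $\chi(\Sh_n)\leqslant\wid(\lambda_1)\leqslant\chi(\Sh_n)+10$. Hence $\wid(\lambda_1)=(1+o(1))\log_2\log_2n$.
\end{enumerate}
\end{prop}
\begin{proof}
The \emph{vector} of $J$ in $\K$ has entry $1$ at the agents committed to $J$, entry $-1$ at those outside $J$, and $0$ elsewhere. Two positions are complementary exactly when their vectors satisfy $x+y\geqslant0$ in every coordinate. The \emph{balance} $\bal(J)$ is the sum of the entries. For distinct $J,L\in\K$, the agents committed to $J$ lie in $J\setminus L$, and those in $L\setminus J$ lie outside $J$. Therefore
\begin{equation}\label{eq:bal}
\bal(J)\leqslant\card{J}-\card{L}.
\end{equation}

(1) Let $(\K,J)$ and $(\K',J')$ be complementary, with $J\notin\lambda_d(\K)$. By \eqref{eq:bal}, $\bal(J)<-d$, and so $\bal(J')>d$. By \eqref{eq:bal} again, $J'$ exceeds every other member of $\K'$ in size by more than $d$. Thus $\lambda_d(\K')=\set{J'}$.

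\smallskip
For the other two items, let $d\leqslant1$. By \eqref{eq:bal}, every rival of a vertex of $\Gamma(\lambda_d)$ has balance at most $d$. So every witness of an edge has balance at least $-d$. Next, distinct rivals $J,L$ of a position $(\K,H)$ satisfy $\bal(J)+\bal(L)\leqslant-2$. Indeed, the sum of their vectors is nowhere positive, and on $H$ each of the two vectors is non-positive and has an entry $-1$.

Consequently, if a vertex has a rival of non-negative balance, all its other rivals have balance at most $-2$ and witness no edge. \emph{Label} such a vertex with the vector of that rival. Two labelled vertices are adjacent exactly when their labels satisfy $x+y\geqslant0$. Every label has an entry $-1$. The unlabelled vertices form an independent set. Adjacent labels of balance $0$ satisfy $y=-x$, so the vertices with such labels are $2$-coloured by the sign of the first non-zero entry.

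\smallskip
(2) For $d=0$, unlabelled vertices are isolated and all labels have balance $0$. So $\Gamma(\lambda_0)$ is $2$-colourable, and Proposition~\ref{pro:main} applies.

\smallskip
(3) For $a<b<c$, put $H=A\setminus\set{a,c}$ and $J=A\setminus\set{b}$. Then $(\set{H,J},H)$ is a vertex of $\Gamma(\lambda_1)$. Its label is $1$ at $a$ and $c$, $-1$ at $b$, and $0$ elsewhere. The labels for $(a,b,c)$ and $(b,c,e)$ have a non-negative sum. So $\Gamma(\lambda_1)$ contains $\Sh_n$, which gives the lower bound. For the upper bound, three colours suffice for the vertices that are unlabelled or have a label of balance $0$. The appendix shows that $\chi(\Sh_n)+7$ colours suffice for the labels of balance $1$.
\end{proof}

Small committees come at a price. A priority rule needs only $2(n-1)$ committees of two. Finding a largest consistent subgroup with committees of bounded width needs exponentially many, however ties are treated.

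\begin{prop}\label{pro:size}
Let $k\geqslant2$ and $n\geqslant2k+2$. Let $\gamma$ be a rule with $\gamma(\K)\subseteq\lambda_0(\K)$ for all $\K$. Every hierarchy of width at most $k$ that implements $\gamma$ has size greater than $2^{(\lfloor n/2\rfloor-1)/k}$.
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

\section{Summary and further work}\label{sec:end}

This paper has asked what can be built by nesting cautious distributed belief. For individually consistent agents, the hierarchies that retain all cautious beliefs implement exactly the monotone selection rules. The number of seats that such a rule needs is the chromatic number of its clash graph, with a minimum of two, and only the top committee ever needs more than two. The table lists the cases worked out above.

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Rule} & \textbf{Least width}\\
\midrule
any monotone resolute rule & $2$\\
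largest consistent subgroups ($\lambda_0$) & $2$\\
within one agent of the largest ($\lambda_1$) & $(1+o(1))\log_2\log_2n$\\
best rule protecting all groups of size $r\leqslant n/2$ & $n-2r+2$\\
cautious distributed belief & $n$\\
\bottomrule
\end{tabular}
\end{center}

Several questions remain. For fixed $d\geqslant2$, the width of $\lambda_d$ is at least that of $\lambda_1$, since its clash graph is larger, but its order of growth has not been determined here. The general construction makes no attempt to keep the hierarchy small, and we do not know whether $\lambda_0$ has an implementation of width two and size $2^{O(n)}$. Finally, the positive results use the fact that original beliefs and earlier reports can be consulted again. If agents overwrite their beliefs at each meeting, the lower bounds still hold, but a characterisation of the attainable rules is open.

\appendix
\section{Appendix}

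\subsection*{Proof of Proposition~\ref{pro:margin}(3), continued}

Consider the vectors in $\set{-1,0,1}^n$ that have sum $1$ and at least one entry $-1$, with $x$ and $y$ adjacent when $e:=x+y\geqslant0$. We colour this graph with $\chi(\Sh_n)+7$ colours. For any edge, the entries of $e$ are non-negative and add up to $2$. So knowing two coordinates at which $e$ is positive determines $e$, and then $x$ determines $y$.

The \emph{word} of a vector is the sequence of signs of its non-zero entries; it has length at least three. Split the vectors into five classes by their words, as listed below. Each class gets its own colours, so only edges within a class matter.

In an edge, the first entries $-1$ of the two vectors occur at different coordinates. Direct the edge from $x$ to $y$ if that of $x$ comes earlier. This orientation is acyclic, so a class in which all out-degrees are at most $c$ can be coloured greedily with $c+1$ colours. For an edge $x\to y$, let $i_1<i_2<\cdots$ and $j_1<j_2<\cdots$ be the coordinates at which $x$ and $y$, respectively, are non-zero. Note that $e$ is positive at each entry $1$ of $x$ that precedes the first $-1$ of $x$.

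\begin{itemize}
\item \emph{Words beginning with $-$.} An edge would make $e$ negative at $\min\set{i_1,j_1}$. One colour suffices.

\item \emph{Words beginning with ${+}{+}$.} Here $e$ is positive at $i_1$ and $i_2$, so out-degrees are at most one. Two colours suffice.
\end{itemize}

In the other three classes both words begin with ${+}{-}$. Then $e$ is positive at $i_1$, and $i_2<j_2$. Since $y(i_2)=1$, we have $j_1=i_2$. Also, $x(j_2)=1$, and $y$ vanishes strictly between $j_1$ and $j_2$. Hence
\begin{equation}\label{eq:gap}
j_1=i_2<i_3\leqslant j_2,\qquad\text{and $x$ has no entry $-1$ in the interval $(i_2,j_2]$.}
\end{equation}

\begin{itemize}
\item \emph{Words beginning with ${+}{-}{-}$.} By \eqref{eq:gap} there are no edges. One colour suffices.

\item \emph{The word ${+}{-}{+}$, and words beginning with ${+}{-}{+}{-}$.} From \eqref{eq:gap} and $x(j_2)=1$ we get $j_2=i_3$. So $x\mapsto(i_1,i_2,i_3)$ sends edges to edges of $\Sh_n$, and $\chi(\Sh_n)$ colours suffice.

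\item \emph{Words beginning with ${+}{-}{+}{+}$.} If $j_2>i_3$, then $e$ is positive at $i_1$ and $i_3$. Suppose $j_2=i_3$. If $y(i_4)=-1$, then $j_3$ and $j_4$ lie strictly between $i_3$ and $i_4$. This makes $e$ positive at the three coordinates $i_1,j_3,j_4$, which is impossible. So $e$ is positive at $i_1$ and $i_4$. Out-degrees are thus at most two, and three colours suffice.
\end{itemize}
The total is $1+2+1+\chi(\Sh_n)+3=\chi(\Sh_n)+7$.\qed

\subsection*{Proof of Proposition~\ref{pro:size}}

The argument is a simple form of the approximation method for monotone circuits \citep{Razborov1985}. Put $r:=\lfloor n/2\rfloor-1$, so $r\geqslant k$. Suppose that $t$ implements $\gamma$, with width at most $k$ and size at most $2^{r/k}$.

Let $W_0:=\set{u\subseteq A\mid\card{u}\leqslant r}$. For a group $H$ of size $r+1$, let $W_H:=W_0\cup\set{H}$. Make each of these sets a constant model in which agent $a$ considers possible the worlds containing $a$. Write $s^0$ and $s^H$ for the conjecture sets of a subterm $s$ in these models. In $W_H$, the group $H$ is the unique largest consistent group, and its conjecture set is $\set{H}$. Hence $t^H=\set{H}$.

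Attach to each subterm $s$ a family $F_s$ of subsets of $A$, by
\[
F_a:=\set{u\subseteq A\mid a\in u},\qquad
F_{[s_1,\dots,s_m]}:=\bigcup_I\bigcap_{j\in I}F_{s_j},
\]
where $I$ ranges over the maximal index sets with $\bigcap_{j\in I}s_j^0\neq\emptyset$. By induction, $s^0=F_s\cap W_0$.

Write $\upset{S}:=\set{u\subseteq A\mid S\subseteq u}$. Go through the distinct subterms from the bottom up, enlarging an initially empty family $E$. Each committee will add to $E$ at most one family $\upset{S}$, with $\card{S}>r/k$. Each subterm $s$ will be declared either
\begin{itemize}
  \item \emph{narrow}, with $F_s\subseteq E$, or
  \item \emph{broad}, with a \emph{core} $S$ such that $\card{S}\leqslant r/k$ and $\upset{S}\subseteq F_s\subseteq\upset{S}\cup E$.
\end{itemize}
Both properties persist when $E$ grows. An agent $a$ is broad, with core $\set{a}$.

For $s=[s_1,\dots,s_m]$, let $I_0$ be the set of indices of broad seats, and let $S$ be the union of their cores. As $m\leqslant k$, we have $S\in W_0$, and $S\in s_j^0$ for all $j\in I_0$. So every maximal index set other than $I_0$ contains a narrow seat, and contributes to $F_s$ only members of $E$. If $I_0$ is not one of the maximal index sets, declare $s$ narrow. If it is, then $\upset{S}\subseteq F_s\subseteq\upset{S}\cup E$. In that case declare $s$ broad with core $S$ if $\card{S}\leqslant r/k$; otherwise add $\upset{S}$ to $E$ and declare $s$ narrow.

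A uniformly random group of size $r+1\leqslant n/2$ includes a given $S$ with probability at most $2^{-\card{S}}$. For each family added to $E$ this is less than $2^{-r/k}$. By the bound on the size of $t$, some group $H$ of size $r+1$ lies outside the final $E$.

For this $H$, we show by induction that $s^H=F_s\cap W_H$ for every subterm $s$. This is clear for agents. At a committee, the worlds of $W_0$ have the same supports in both models, by the induction hypothesis. The new world $H$ belongs to no narrow seat, so its support is included in $I_0$, and hence in the support of $S\in W_0$. The index sets with non-empty intersection are therefore the same in both models, and the equality follows.

If $t$ is narrow, then $H\notin t^H$. If $t$ is broad, then $t^H$ contains the core of $t$, which is different from $H$. Both cases contradict $t^H=\set{H}$.\qed

\end{document}
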